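# Updating and Querying Probabilistic Networks Faster Than Reading One Table

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a dynamic data structure for updating and querying polytree Bayesian networks. Suppose there are $N$ variables, each with at most $k$ values and $p$ parents, so that a conditional probability table has up to $K=k^{p+1}$ entries. For constant $k$, the algorithm of Delcher, Grove, Kasif and Pearl takes $O(K\log N)$ time per operation. For every $\varepsilon>0$ we reduce this to expected time $O(K^\varepsilon+p^3\log N)$, after polynomial preprocessing. With more preprocessing, still polynomial for $p=O(\log N/\log\log N)$, the time is $O(p^3\log N)$ in the worst case. The tables are arbitrary and may contain zeros. Every answer has inverse-polynomial relative error, however improbable the evidence.

## 1 INTRODUCTION

A Bayesian network is often built once and then consulted many times as its evidence changes. An *update* changes the evidence at one variable, and a *query* asks for the posterior distribution of one variable. In a singly connected network, or polytree, message passing [Pea88] handles an update and a query in linear time.

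Delcher, Grove, Kasif and Pearl [DGKP95] made the dependence on the number of variables logarithmic. Their bounds for polytrees are $O(k^{p+3}\log N)$ per update and $O(k^{p+2}\log N)$ per query. Acar, Ihler, Mettu and Sümer [AIMS07] also allow structural changes, in expected time $O(\Delta k^{\Delta+2}\log N)$ on factor trees of degree $\Delta$. Their method extends to graphs with cycles [AIMS08, SAIM11].

All of these algorithms sum over entire tables during an update, so their cost is exponential in $p$. Arithmetic alone offers little hope of avoiding this. Evaluating a polynomial with $K$ algebraically independent coefficients takes $\Omega(K)$ arithmetic operations, whatever is precomputed from the coefficients (see [BCS97]).

We show that an ordinary random access machine can avoid the exponential cost. For fixed $k$ and any fixed $\varepsilon>0$ we obtain the following bounds, where $\varepsilon'>0$ depends on $k$ and $\varepsilon$.

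| | Preprocessing | Update or query |
|---|---|---|
| [DGKP95] | $O(NK)$ | $O(K\log N)$ |
| Theorem 12(a) | $N^{1+\varepsilon}K^{O(1)}$ | $O(K^\varepsilon+p^3\log N)$, expected |
| Theorem 12(b) | $N^{1+\varepsilon}(p+1)^{O(p)}$ | $O(p^3\log N)$ |
| Theorem 12(c) | $NK^{1+\varepsilon}\log^{O(1)}N$ | $K^{1-\varepsilon'}\log^{O(1)}N$, expected |

The earlier bounds are polylogarithmic in $N$ only for $p=O(\log\log N)$. Part (b) extends this range to $p=O(\log N/\log\log N)$ with polynomial preprocessing.

We use the word RAM, with words long enough to hold an address. An exact posterior can have $\Omega(N)$ digits, so we return each probability within a factor $1\pm\delta$, for any $\delta\ge (NK)^{-O(1)}$. This is also the guarantee that the earlier algorithms give when run in floating point. Zero probabilities are reported exactly, and randomness affects the running time but never the guarantee.

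Section 2 reduces updates and queries to the evaluation of fixed multilinear polynomials. Section 3 explains the main obstacle: when a table contains zeros, even approximate evaluation involves exact linear optimization over an arbitrary set of binary vectors. Sections 4 and 5 give two solutions, based on sumsets, and are the core of the paper. Sections 6 and 7 apply them to join trees and polytrees.

## 2 TREES OF TABLES

A *tree of tables* is an undirected tree with $N\ge2$ nodes. Each edge carries a variable with at most $\kappa$ values. Each node has a table, indexed by the values of its edges, whose entries are integers between $0$ and $2^b$. The *total weight* $W$ is the sum, over all assignments to the edges, of the product of the $N$ selected entries.

Some leaves, no two adjacent, are *evidence leaves*. An update replaces the table of an evidence leaf; all other tables are fixed. A query names an evidence leaf and asks for the ratios $W_a/W$, where $W_a$ is the part of $W$ in which that leaf's edge has value $a$. If $W=0$, the query must say so.

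The *dimension* $d\ge2$ is an upper bound on the sum of the domain sizes of the edges at any node. At a node $v$, introduce one indeterminate $y_i$ for each value of each incident edge. The table becomes a homogeneous polynomial

$$f_v(y)=\sum_{x\in\{0,1\}^d}T(x)\,y^x,\qquad y^x=\prod_i y_i^{x_i}.$$

Here $T(x)$ is the corresponding table entry if $x$ selects one value on each edge and nothing else, and $T(x)=0$ otherwise. Throughout, logarithms have base 2, words have $\Omega(\log N+d)$ bits, and hidden constants may depend on $\varepsilon$.

### 2.1 A HIERARCHY OF CLUSTERS

We use a standard form of tree contraction [MR85, DGKP95, AHLT05]. A *cluster* is a connected set of nodes with at most two *boundary* edges leaving it. Starting from the whole tree, we split each cluster at a *pivot*. Recall that a centroid is a node whose removal leaves components of at most half the size.

1. If the cluster has at most one boundary edge, the pivot is a centroid.
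2. If it has two, the pivot is the node nearest to a centroid on the path joining their inner endpoints.

The components left by removing the pivot are again clusters, called its *children*. In case 1, every child has at most half the size. In case 2, a child that meets the path avoids the centroid and so has at most half the size, while every other child falls under case 1. The hierarchy therefore has depth $O(\log N)$ and can be built in $O(N\log N)$ time. By breaking ties in two-node clusters, we ensure that an evidence leaf is a pivot only in its own one-node cluster.

For each assignment to its boundary edges, a cluster has a *value*: the sum, over its internal edges, of the product of its tables. For an evidence leaf this is a table entry. For any other cluster it is $f_v(y)$, where $v$ is the pivot and $y$ consists of one vector for each edge at $v$. A boundary edge contributes the unit vector of its assigned value. An edge into a child contributes that child's values, with the child's other boundary edge, if any, set as assigned. The value of the whole tree is $W$.

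### 2.2 UPDATES AND QUERIES IN FINITE PRECISION

Let $0<\delta\le1$, and put

$$B=b+d+\lceil\log(N/\delta)\rceil+3,\qquad H=2^B.$$

A *float* is either $0$ or $uH^{-e}$, where $u,e$ are integers and $1\le u<H^2$. Any positive real can be rounded down to a float with relative error at most $1/H$. An *evaluation* of $f$ takes a vector $y$ of floats and returns a float between $(1-1/H)^2f(y)$ and $f(y)$.

**Lemma 1:** After building the hierarchy and performing $O(\kappa^2N)$ evaluations, we can process an update with $O(\kappa^2\log N)$ evaluations. We can answer a query within a factor $1\pm\delta$ with $O(\kappa^3\log N)$ evaluations.

*Proof.* Store the at most $\kappa^2$ values of each cluster, each computed by one evaluation from the stored values of its children. An update recomputes, from the bottom up, the $O(\log N)$ clusters containing the leaf.

Coefficients are nonnegative, and each monomial uses one value from each child. By induction, a stored value of a cluster with $s$ nodes lies between $(1-1/H)^{2s}$ and $1$ times the true value, regardless of earlier updates. In particular, the stored total lies in $[(1-\delta/4)W,\,W]$.

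To approximate $W_a$, update the queried leaf so that only its entry for $a$ remains. Do this for each $a$, restore the leaf, and normalize in floating point. All the results are zero exactly when $W=0$. ∎

### 2.3 NEAR POINTS

We now fix one polynomial $f$ and simplify its evaluation. Nonzero stored values lie in $[1/2,H^{2N}]$. Since $f$ is homogeneous, we can shift all exponents by the same amount and assume that they lie in $[0,4N]$.

We also keep a separate structure for each of the $2^d$ possible sets of zero coordinates. In that structure the vanishing terms are deleted and the zero coordinates are replaced by 1. If no term is left, the answer is 0. Thus we may assume

$$y_i=u_iH^{-e_i},\qquad 1\le u_i<H^2,\qquad 0\le e_i\le4N,$$

and that the support $F=\{x:T(x)>0\}$ is nonempty. Define

$$m(e)=\min_{x\in F}e\cdot x,\qquad g_e(x)=e\cdot x-m(e),\qquad C=2d+2.$$

We call $g_e(x)$ the *gap* of $x\in F$, and call $x$ *near* if its gap is at most $C$.

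**Lemma 2:** If $G\subseteq F$ contains all near points, then $\sum_{x\in G}T(x)y^x\ge(1-1/H)f(y)$.

*Proof.* Write $m=m(e)$. A point of gap zero contributes at least $H^{-m}$. There are at most $2^d\le H$ omitted terms, each at most $H\cdot H^{2d}\cdot H^{-m-C-1}=H^{-m-2}$. ∎

Let $rF$ be the set of sums of $r$ points of $F$, with repetition allowed. For $r\ge2$ and $z\in rF$, put

$$S_r(z)=\{x\in F:\ z-x\in(r-1)F\}.$$

These are the points that occur in some representation of $z$. They form a discrete analogue of the Macbeath regions of convex geometry [Mac52].

**Lemma 3:**

(a) If $z$ is a sum of $r$ points of gap at most $g$, then every point of $S_r(z)$ has gap at most $rg$.

(b) If $e'=Re+\beta$, where $R\ge2$ is an integer and $\beta\in\{0,\dots,R-1\}^d$, then $g_{e'}(x)\ge Rg_e(x)-(R-1)d$.

*Proof.* For (a), all representations of $z$ have the same total gap $e\cdot z-rm(e)$, and gaps are nonnegative. For (b), note that $e'\cdot x\ge R\,e\cdot x$ and $m(e')\le Rm(e)+(R-1)d$. ∎

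Part (b) lets us read the exponents one digit at a time. This is the scaling method of [EK72], applied to 0/1 programs in [SWZ95].

## 3 EXAMPLE: A DETERMINISTIC NODE

Let $Y$ have binary parents $X_1,\dots,X_p$, and let $Y$ be true exactly when their values lie in a set $F\subseteq\{0,1\}^p$. Suppose that $Y$ is observed to be true. Suppose also that the remaining evidence gives odds of $H^{e_i}$ to 1 against $X_i=1$. Likelihood ratios multiply over independent observations, so $e_i$ can be polynomially large in $N$.

The posterior weight of $x\in F$ is proportional to $H^{-e\cdot x}$. If $e\cdot x$ has a unique minimizer, that point carries most of the weight, and rough marginals already identify it. An inference algorithm must therefore perform exact linear optimization over $F$.

Writing these weights in fixed point can take polynomially many digits in $N$. Evaluation methods that guarantee absolute error are therefore insufficient on their own. We must first find the near points, and we cannot list them, because there may be exponentially many.

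## 4 A FIRST APPROACH: AN AUTOMATON

The *profile* of $e\in\mathbb Z^d$ is the function $\sigma_e$ on $F$ that equals $g_e$ on near points and $\infty$ elsewhere. Treating profiles as cells of a hyperplane arrangement, as in point location [Mei93], bounds their number by $2^{O(d^2)}$. Sumsets give a much smaller bound.

**Lemma 4:** There are at most $(d+2)^d((d+1)C+1)^{d+1}=d^{O(d)}$ profiles.

*Proof.* Put $r=d+1$. For every $z\in rF$, fix at most $d+1$ points of $S_r(z)$ that span its affine hull. This choice does not depend on $e$.

Given $e$, choose $r$ near points, possibly repeated, whose affine hull contains all near points. Let $z\in\{0,\dots,d+1\}^d$ be their sum. They belong to $S_r(z)$, so the affine hull of $S_r(z)$ contains all near points.

By Lemma 3(a), the points fixed for $z$ have integer gaps in $[0,rC]$. Since $g_e$ is affine, these gaps determine it on the whole hull. Outside the hull, the profile is $\infty$. Thus $z$ and at most $d+1$ integers in $[0,rC]$ determine the profile. ∎

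Once the profile is known, we use the method of Kedlaya and Umans [KU11], which tabulates a polynomial modulo small primes.

**Theorem 5:** Suppose $B=O(\log N+d)$. For every $\varepsilon>0$, after $N^\varepsilon d^{O(d)}$ preprocessing, an evaluation takes $O(d^3)$ worst-case time.

*Proof.* Put $\gamma=\varepsilon/2$ and $R=2^{\lceil(\gamma\log N)/d\rceil}$. Consider appending a digit to each exponent, so that $e'=Re+\beta$. If $g_e(x)\ge C+1$, Lemma 3(b) gives

$$g_{e'}(x)\ge R(C+1)-(R-1)d\ge C+1.$$

Thus only points near for $e$ can be near for $e'$. On those points,

$$e'\cdot x-Rm(e)=R\sigma_e(x)+\beta\cdot x.$$

Hence $\sigma_e$ and $\beta$ determine both $\sigma_{e'}$ and $m(e')-Rm(e)$.

We build this automaton by a search from the profile of $e=0$, numbering the profiles with a trie. Each profile has $R^d\le2^dN^\gamma$ transitions, each computed in $2^{O(d)}$ time. Lemma 4 bounds the total by $N^\gamma d^{O(d)}$. An input $e$ has $O(d)$ digits per coordinate, so running the automaton yields the number of $\sigma_e$, and also $m(e)$, in $O(d^2)$ time.

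For each profile $\sigma$ define

$$J_\sigma(u)=\sum_{x:\ \sigma(x)\le C}T(x)H^{C-\sigma(x)}u^x.$$

The near terms of $f(y)$ sum to $H^{-m(e)-C}J_{\sigma_e}(u)$. By Lemma 2, it suffices to compute this exactly and round down. The integer $J_\sigma(u)$ is less than $H^{4d+4}$, so it occupies $O(d)$ words.

Take $Q=\Theta(dBN^{\gamma/d})$ with a sufficiently large constant. By Chebyshev's estimates, $(Q,2Q]$ contains $\Omega(Q/\log Q)$ primes. We can therefore select $\lceil(4d+4)B/\log Q\rceil=O(d^2)$ of them, and their product exceeds $H^{4d+4}$.

For each profile and each selected prime $q$, tabulate $J_\sigma$ on $(\mathbb Z/q\mathbb Z)^d$. Since $(\gamma\ln N)^d\le d!\,N^\gamma$, each table has at most $(2Q)^d\le N^{2\gamma}d^{O(d)}$ entries. Each entry costs $2^{O(d)}$ time.

During an evaluation we take the primes in turn. For each one we reduce $u$, look up the residue, and incorporate it by Chinese remaindering with precomputed inverses. This takes $O(d)$ word operations per prime. ∎

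## 5 A DATA STRUCTURE OF POLYNOMIAL SIZE

We now reduce the preprocessing from $d^{O(d)}$ to $2^{O(d)}$, which will be polynomial in the table size. We replace the single profile by a short list of disjoint precomputed sets. Together they will contain all near points, and all their gaps will be $O(d)$.

### 5.1 COUNTING AND EXACT EVALUATION

We need two tools. They follow the pattern of recent algorithms for polynomial evaluation, which use Chinese remaindering and stored derivatives [KU11, BGKM22, BGG+22, GHH+23]. We prove the multilinear versions required here.

**Lemma 6:** For every $\varepsilon>0$, a set $P\subseteq\{0,1\}^d$ can be preprocessed in $2^{O(d)}$ time so that the following holds. Given $q\ge1$ and $\ell\in(\mathbb Z/q\mathbb Z)^d$, all the counts

$$n_j=|\{x\in P:\ \ell\cdot x\equiv j\pmod q\}|$$

can be computed in $2^{\varepsilon d}(dq)^{O(1)}$ time.

*Proof.* Let $\phi(y)=\sum_{x\in P}y^x$, and let $\zeta$ be a primitive complex $q$th root of unity. Then

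$$n_j=\frac1q\sum_{s=0}^{q-1}\zeta^{-sj}\phi(\zeta^{s\ell_1},\dots,\zeta^{s\ell_d}).$$

It suffices to compute this within $1/4$ and round.

Choose $0<\alpha<1/2$ with binary entropy at most $\varepsilon$. Then at most $2^{\varepsilon d}$ sets $I\subseteq\{1,\dots,d\}$ have $|I|\le\alpha d$. Put $\rho=2^{-5/\alpha}$. Fix a set $\Gamma$ of $O(1)$ points in the closed unit disc, with dyadic coordinates, such that every point of the unit circle is within $\rho/2$ of $\Gamma$. For each $a\in\Gamma^d$, expand

$$\phi(a+h)=\sum_I\phi_I(a)\prod_{i\in I}h_i,$$

and store the coefficients with $|I|\le\alpha d$. This takes $2^{O(d)}$ time. Every coefficient is a sum of at most $2^d$ products of coordinates of $a$, so $|\phi_I(a)|\le2^d$.

Write each required point as $a+h$ with $a\in\Gamma^d$ and all $|h_i|\le\rho$, and sum the stored terms. The omitted terms total at most $2^d\cdot2^d\rho^{\alpha d}=2^{-3d}\le1/8$ in absolute value. All intermediate quantities have magnitude at most $q\,2^{O(d)}$, so $O(d+\log q)$ bits of precision keep the additional error below $1/8$. ∎

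**Lemma 7:** For every $\varepsilon>0$, a multilinear polynomial in $d$ variables with nonnegative $B$-bit integer coefficients can be preprocessed in $2^{O(d)}B$ time. It can then be evaluated exactly at nonnegative $L$-bit integers in $2^{\varepsilon d}(dBL)^{O(1)}$ time.

*Proof.* Treating each binary digit of the coefficients separately, we may assume that the polynomial is $\sum_{x\in P}u^x$. For every set $I$ of coordinates, apply Lemma 6 to $P_I=\{x\in P:x_i=0\text{ for all }i\in I\}$.

The value has $O(dL)$ bits. The primes up to $Q$ have product $2^{\Omega(Q)}$, so it suffices to compute the value modulo each prime $q=O(dL)$.

Let $I=\{i:q\mid u_i\}$. By exhaustive search, find a primitive root $\theta$ modulo $q$ and exponents $\ell_i$ with $u_i\equiv\theta^{\ell_i}$ for $i\notin I$. Set the other $\ell_i$ to zero. The residue is $\sum_jn_j\theta^j$, where the $n_j$ are the counts for $P_I$ and $\ell$ modulo $q-1$. ∎

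### 5.2 A FAMILY OF PARTITIONS

Fix $\varepsilon>0$, and choose a constant $r\ge2$ with $\log(r+1)\le\varepsilon r$. Write $S(z)=S_r(z)$ and

$$\tau=(r+1)^{d/r}\le2^{\varepsilon d},\qquad R=(r+1)^r.$$

Let $M$ be the least power of two with $M\ge2\tau^2$.

For every sequence $Z=(z_1,\dots,z_i)$ of elements of $rF$, with $0\le i<r$, form the sumset

$$D_Z=(S(z_1)-S(z_1))+\dots+(S(z_i)-S(z_i)).$$

For the empty sequence, $D_Z=\{0\}$. Each $D_Z$ is symmetric and contains 0.

Choose a maximal set $V_Z\subseteq F$ in which no two distinct points differ by an element of $D_Z$, as in Ruzsa's covering argument [Ruz99]. Its points are the *centers*. By maximality, we can assign every $x\in F$ to a center $c$ with $x-c\in D_Z$. This partitions $F$ into *cells*, one per center. We also regard $F$ itself as a cell. As $r$ is constant, there are $2^{O(d)}$ sequences and cells, and all these sets can be constructed in $2^{O(d)}$ time.

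The next lemma says that any large set of centers lets us extend $Z$ usefully, and that this can happen only a constant number of times.

**Lemma 8:**

(a) Let $A\subseteq F$ have $M$ points, and let $z$ be the sum of $r$ independent uniform points of $A$. Then $|S(z)\cap A|>\tau$ with probability at least $1/2$.

(b) There is no sequence $z_1,\dots,z_r$ for which every set $A_j=S(z_j)\cap V_{(z_1,\dots,z_{j-1})}$ has more than $\tau$ points.

*Proof.* (a) A tuple in $A^r$ with sum $z$ has all its entries in $S(z)\cap A$. If this set has at most $\tau$ points, at most $\tau^r$ tuples have sum $z$. There are at most $(r+1)^d=\tau^r$ possible sums. The probability of failure is therefore at most $\tau^{2r}/M^r\le2^{-r}$.

(b) We claim that addition is injective on $A_1\times\dots\times A_r$. Suppose that distinct tuples $a,a'$ have the same sum, and let $j$ be the last position where they differ. Then

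$$a_j-a'_j=\sum_{l<j}(a'_l-a_l)\in D_{(z_1,\dots,z_{j-1})}.$$

This is impossible for two distinct centers. Since all sums lie in $\{0,\dots,r\}^d$, we conclude that $\prod_j|A_j|\le\tau^r$. ∎

To finish the preprocessing, apply Lemma 6 to every set

$$\{x\in P\cap V_Z:\ x\text{ begins with }w\},$$

where $P$ is any cell, $Z$ is any of our sequences, and $w$ is a binary string of length at most $d$. Also apply Lemma 7 to $\sum_{x\in P}T(x)u^x$ for every cell $P$. The total time is $2^{O(d)}B^{O(1)}$.

### 5.3 THE REFINE OPERATION

A *cover* for $e$ consists of $m(e)$ and a list of at most $M$ disjoint cells. Their union must contain every near point, and must contain only points of gap at most $RC$. For $e=0$, the list consisting of $F$ is a cover. Figure 1 shows how to append one base-$R$ digit to each exponent.

---

FUNCTION REFINE (a cover for $e$, and $e'=Re+\beta$)

Compute $m(e')$, and let $Z$ be empty. For $i=0,1,\dots$:

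1. List the centers $c\in V_Z$ with $g_{e'}(c)\le(r+1)^iC$, stopping if $M+1$ are found.
2. If there are at most $M$, return $m(e')$ and their cells in the partition for $Z$.
3. Otherwise let $A$ consist of $M$ of them. Draw $z$ as in Lemma 8(a) until $|S(z)\cap A|>\tau$, and append $z$ to $Z$.

Figure 1: Computing a cover for $e'$ from a cover for $e$.

---

**Lemma 9:** REFINE returns a cover for $e'$ in expected time $2^{3\varepsilon d}B^{O(1)}$.

*Proof.* Completing step 3 for $i=0,\dots,r-1$ would contradict Lemma 8(b). By Lemma 8(a), each execution of step 3 finishes after at most two trials in expectation. So the function returns with $i\le r-1$.

For correctness, measure gaps with respect to $e'$. The vector $z_j$ is a sum of $r$ points of gap at most $(r+1)^{j-1}C$. By Lemma 3(a), the gaps on $S(z_j)$ lie in $[0,r(r+1)^{j-1}C]$. If $x$ has center $c$ at stage $i$, then $x-c\in D_Z$, and hence

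$$|g_{e'}(x)-g_{e'}(c)|\le\sum_{j=1}^ir(r+1)^{j-1}C=((r+1)^i-1)C.$$

The center of a near point thus has gap at most $(r+1)^iC$, and its cell is returned. Conversely, every point in a returned cell has gap at most $2(r+1)^iC\le RC$. The returned cells belong to one partition, so they are disjoint.

It remains to compute $m(e')$ and implement step 1. Both concern only points with $g_{e'}(x)\le RC/2$. By Lemma 3(b), these satisfy $g_e(x)\le C/2+d\le C$, so they lie in the old cover. On an old cell $P$,

$$0\le e'\cdot x-Rm(e)\le R^2C+Rd.$$

Take $q=R^2C+Rd+1=O(d)$. On any subset of $P$, counting $e'\cdot x$ modulo $q$ then counts its exact values.

Since $V_Z=F$ for the empty sequence, one use of Lemma 6 per old cell gives $m(e')$. In the same way, one use tells us whether $P\cap V_Z$ has a point with a given prefix and with gap at most the threshold. Depth-first search over prefixes therefore lists the required centers with one count per old cell and at most $2d$ counts per center found.

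Each stage uses $O(dM)$ counts, and each trial in step 3 uses $M$ lookups. There are at most $r$ stages and $M=O(2^{2\varepsilon d})$, which gives the bound. ∎

### 5.4 SUMMING OVER A COVER

The exponents $e_i$ may be large, but on a cover their sums lie in a short interval. This lets us reduce them modulo a small number without losing information.

**Theorem 10:** For every $\varepsilon>0$, after $2^{O(d)}B^{O(1)}$ preprocessing, an evaluation takes expected time $2^{\varepsilon d}B^{O(1)}$.

*Proof.* Use the construction above with $\varepsilon/3$. Starting from the zero vector, $O(\log N)$ calls of REFINE produce a cover for $e$. Write $m=m(e)$. For each cell $P$ of the cover, let

$$J_P=\sum_{x\in P}T(x)\,u^xH^{RC-g_e(x)}.$$

This is an integer less than $H^{RC+2d+2}$. With $t=RC+2d+3$, it is determined by its residue modulo $H^t-1$. Exponents of $H$ can be reduced modulo $t$ in that residue, so

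$$J_P\equiv H^{(RC+m)\bmod t}\sum_{x\in P}T(x)\prod_i\left(u_iH^{(-e_i)\bmod t}\right)^{x_i}\pmod{H^t-1}.$$

The arguments on the right have $O(dB)$ bits, so Lemma 7 computes the sum. Doing this for at most $M$ cells stays within the stated time.

Because the cells are disjoint, $H^{-m-RC}\sum_PJ_P$ is exactly the part of $f(y)$ supported on their union. We round it down and apply Lemma 2. ∎

## 6 JOIN TREES

From now on $k\ge2$ is fixed, and $N$ is the number of variables of a connected Bayesian network. Its probabilities are multiples of $2^{-b}$. Evidence at a variable is a likelihood vector with entries of the same form: a unit vector for an observation, and all ones for no observation. Scaling each table to integers leaves the posteriors unchanged.

Consider a join tree [LS88] with at most $N$ cliques, each of at most $n$ variables. Suppose that each *separator*, or intersection of adjacent cliques, has at most $c$ variables. In this section $K=k^n$. The bounds of [DGKP95] are $O(k^{n+2c}\log N)$ for updates and $O(k^{n+c}\log N)$ for queries.

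We turn the join tree into a tree of tables. Each edge carries the joint value of its separator. For each variable, attach an evidence leaf to one clique containing it. When several edges at a clique carry the same separator, merge them through a chain of *equality nodes*. Such a node has three edges, and its table is 1 when their values agree and 0 otherwise.

Every variable of a clique now appears on one of its edges. Assign each conditional probability table to a clique containing its variables. The clique's table is the product of its assigned tables when the values on its edges are consistent, and 0 otherwise. The cliques containing any one variable form a subtree, so consistent edge assignments correspond exactly to assignments of the network. Queries in the tree of tables therefore return the posteriors.

There are $O(N)$ nodes, and entries have $O(nb)$ bits. If each clique has at most $s$ distinct separators, the dimension is $O((s+n)k^c)$. Lemma 1 and Theorem 10 give the following, since powers of $n$ can be absorbed into $K^\varepsilon$.

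**Theorem 11:** Fix $k$, $c$ and $\varepsilon>0$. Suppose that each clique has $O(n)$ distinct separators, which always holds for $c=1$, and that $b+\log(1/\delta)=O(\log(NK))$. After expected preprocessing time $NK^{O(1)}\log^{O(1)}N$, updates and queries take expected time $K^\varepsilon\log^{O(1)}N$. Every answer is within a factor $1\pm\delta$.

## 7 POLYTREES

For a polytree, create one node for each conditional probability table and one evidence leaf for each variable. If $X$ has $j$ children, then $j+2$ of these nodes involve $X$. Join them by edges carrying $X$, using $j$ equality nodes. Since the network is singly connected, the result is a tree of tables. It has fewer than $3N$ nodes, with $\kappa=k$ and $d=(p+2)k$.

**Theorem 12:** Fix $k$ and $\varepsilon>0$. Consider a polytree with $N$ variables, each with at most $k$ values and at most $p\ge1$ parents. Put $K=k^{p+1}$, and suppose $b+\log(1/\delta)=O(\log(NK))$. Updates and queries can be supported, with every answer within a factor $1\pm\delta$, with any of the following bounds.

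(a) Preprocessing $N^{1+\varepsilon}K^{O(1)}$, and time $O(K^\varepsilon+p^3\log N)$ per operation.

(b) Preprocessing $N^{1+\varepsilon}(p+1)^{O(p)}$, and time $O(p^3\log N)$ per operation.

(c) Preprocessing $NK^{1+\varepsilon}\log^{O(1)}N$, and time $K^{1-\varepsilon'}\log^{O(1)}N$ per operation, for some constant $\varepsilon'>0$.

Part (b) is deterministic and worst-case. The times in (a) and (c) are expectations.

*Proof.* We have $d=\Theta(p)$ and $B=O(\log N+d)$. Part (b) follows from Lemma 1 by applying Theorem 5 at every node other than the evidence leaves.

For (a), note that $2^d\le K^{2k}$. Apply Lemma 1 and Theorem 10 with a sufficiently small exponent. This gives preprocessing $NK^{O(1)}\log^{O(1)}N$ and operation time $O(K^{\varepsilon/2}\log^aN)$, for some constant $a$. If $\log^aN\le K^{\varepsilon/2}$, we are done. Otherwise $p=O(\log\log N)$, so $(p+1)^{O(p)}=N^{o(1)}$, and we use (b) with $\varepsilon/2$.

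For (c), let $t=\lceil\alpha(p+1)\rceil$ for a small constant $0<\alpha<1$. At each node select $t$ edges, or all of them if there are fewer. Expand $f_v$ over the values of the other edges. This gives $O(K/k^t)$ terms, each a monomial times a homogeneous polynomial in at most $tk$ variables.

Apply Theorem 10, with exponent $1/(2k)$, to each of these polynomials. The preprocessing per node is $K2^{O(t)}B^{O(1)}$, where the constant in $O(t)$ depends only on $k$. For small enough $\alpha$, this is at most $K^{1+\varepsilon}\log^{O(1)}N$. An evaluation takes time

$$(K/k^t)\,2^{t/2}B^{O(1)}\le K2^{-t/2}B^{O(1)},$$

which is $K^{1-\varepsilon'}\log^{O(1)}N$ for some $\varepsilon'>0$. Combining the terms takes $O(pK)$ downward roundings of nonnegative floats. Increasing $B$ by $\log(pK)+O(1)$ absorbs these in the error bound of Lemma 1. ∎

## 8 CONCLUSION

For variables with bounded domains, the cost of reading a conditional probability table can be paid once, during preprocessing. This requires no special structure in the tables and no lower bound on the probability of the evidence.

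The gain is in the dependence on the number of parents. For bounded $p$, and in particular for causal trees, our bound is the same $O(\log N)$ as that of [DGKP95]. The exponent of the preprocessing grows with $k$ and $1/\varepsilon$, and we make no claim that the method is practical. It remains open whether time polynomial in $p$ and $\log N$ can be combined with polynomial preprocessing for all $p$.
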